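# Can the relaxation be harder than the problem? PSPACE-hardness of q-route bounds for vehicle routing with stochastic demands

Claude

*Autonomous unpublished manuscript*

## Abstract

Branch-and-price algorithms for the capacitated vehicle routing problem with stochastic demands (CVRPSD) let routes revisit customers in order to make the LP relaxation easier to solve. We show that, under the classical recourse policy and with metric costs, this can have the opposite effect. For scenario demands, binary-encoded data and exact route costs, deciding the value of the q-route LP is PSPACE-complete, while the integer program is in NP. One random customer with two possible demands suffices. With binary-encoded data, PSPACE-hardness also holds for ng-routes and independent two-point demands, even if every visit draws a fresh demand. For unary data and exact costs, with scenario or independent discrete demands, the integer program on $n$ customers is solvable in time $3^n$ times a polynomial. In the same setting the q-route LP is W[1]-hard in $n$. Under the Exponential Time Hypothesis it has no $2^{o(n\log n)}$ algorithm, even when all numbers are polynomial in $n$.

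## 1 Introduction

In the capacitated vehicle routing problem with stochastic demands (CVRPSD), routes are planned before the customer demands are known. Under the classical recourse policy, a vehicle that runs out of goods makes a round trip to the depot and then resumes its route. The goal is to minimize the expected distance travelled.

Many exact algorithms for this problem are built on a set-partitioning formulation with one variable per route. Pricing elementary routes is strongly NP-hard already for deterministic problems [Dror, 1994, Spliet, 2023]. The usual remedy is to admit routes that revisit customers, such as the q-routes of Christofides et al. [1981] or the ng-routes of Baldacci et al. [2011]. This leaves the integer solutions unchanged and weakens the LP bound. In exchange, deterministic pricing takes pseudo-polynomial time, for ng-sets of bounded size.

Christiansen and Lysgaard [2007] and Gauvin et al. [2014] carried this approach over to independent demands by letting each visit to a customer draw a fresh demand. Fukasawa and Gunter [2022] studied the exact cost of a q-route, in which all visits to a customer see the same demand. They proved that pricing is strongly NP-hard for scenario demands, and gave a conditional hardness result for independent normal demands. Ota and Fukasawa [2025] extended the scenario result to all route relaxations and cost approximations satisfying mild assumptions.

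These results say that relaxing elementarity may fail to help. Indeed, Fukasawa and Gunter observe that exact pricing must know how often each customer has been visited, and suggest that it may be about as hard as elementary pricing. However, a vector of visit counts holds much more information than a set of visited customers. We therefore ask whether the LP relaxation can be *harder than the integer program it relaxes*. To our knowledge this question has not been considered. NP-hardness cannot settle it, since the integer program is NP-hard too.

Under standard complexity assumptions the answer is yes. We prove three results, each with metric costs, and each for the LP itself as well as for its pricing problem.

1. With scenario demands, exact costs and binary data, the q-route LP is PSPACE-complete, whereas the integer program is in NP. Hardness holds when a single customer is random and has two possible demands (Theorem 1).
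2. With binary data, the q-route and ng-route LPs are PSPACE-hard for independent two-point demands with fixed probabilities, whether or not repeated visits draw fresh demands (Theorem 2).
3. With unary data and exact costs, the q-route LP is W[1]-hard in the number $n$ of customers, for equally likely scenarios and for independent discrete demands. When all numbers are polynomial in $n$, it is solvable in time $2^{O(n\log n)}$, and this is optimal under the Exponential Time Hypothesis (ETH). The integer program then takes time $2^{O(n)}$ (Theorem 3).

Some remarks on scope are needed. The first two results use exponentially long routes and concern the exact LP value, so they do not exclude pseudo-polynomial algorithms. The third shows that a separation remains when the numbers are small. None of the results covers normal demands or other recourse policies.

The reductions draw on earlier ideas. PSPACE-hardness comes from the theorem of Fearnley and Jurdziński [2015] on bounded one-counter automata. Detecting repeated visits through a rare large demand is the device of Fukasawa and Gunter [2022]. Our third reduction labels vertices by a Sidon set [Erdős and Turán, 1941], a standard tool in parameterized complexity.

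Section 2 fixes the model. Section 3 explains how repeated visits store information and gives upper bounds. Section 4 contains the hardness proofs, and Section 5 concludes.

## 2 Problem Definition & Route Relaxations

An instance $I$ has a depot $0$, customers $V_+=\{1,\dots,n\}$, symmetric rational costs $d_{ij}$ on the complete graph, and $t$ vehicles of integer capacity $Q$. The demand $\xi_i$ takes values in $\{1,\dots,Q\}$ and has mean $\mu_i$. The demands are either given by a list of scenarios with rational probabilities, or are independent with explicitly listed distributions. We write $|I|$ for the input length.

A *q-route* is a sequence $r=(v_1,\dots,v_k)$ of customers with $v_j\ne v_{j+1}$, travelled from the depot and back to it. It is *feasible* if $\sum_j\mu_{v_j}\le Q$, so a feasible q-route has length $k\le Q$. It is *elementary* if no customer repeats. Given sets $N_j\ni j$ for $j\in V_+$, it is an *ng-route* if between any two visits to a customer $i$ it visits some $j$ with $i\notin N_j$. See You [2026] for this form of the definition.

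Let $\psi_j=\xi_{v_1}+\dots+\xi_{v_j}$ be the load after $j$ visits, with $\psi_0=0$. The $u$th failure occurs at visit $j$ if $\psi_{j-1}\le uQ<\psi_j$. Thus the first $j\ge1$ visits contain $\lceil\psi_j/Q\rceil-1$ failures. The cost $c_r$ is the travel cost of $r$ plus

$$C_F(r)=\sum_{j=1}^k 2d_{0v_j}\sum_{u\ge1}\mathbb P\{\psi_{j-1}\le uQ<\psi_j\}.$$

We call this the *exact* cost. For independent demands, the *resampled* cost is defined in the same way, except that each visit uses an independent copy of the demand. The two costs agree on routes that repeat no random customer. Costs are exact unless stated otherwise.

Let $\mathfrak R$ be a family of feasible q-routes containing all feasible elementary routes, and let $\alpha_{ir}$ count the visits of $r$ to $i$. The LP relaxation is

$$z_{LP}(\mathfrak R)=\min\Big\{\sum_{r\in\mathfrak R}c_rx_r:\ \sum_{r\in\mathfrak R}\alpha_{ir}x_r=1\ \ \forall i\in V_+,\quad \sum_{r\in\mathfrak R}x_r=t,\quad x\ge0\Big\}.\tag{1}$$

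We write $z_{LP}$ when $\mathfrak R$ consists of all feasible q-routes. Integer solutions of (1) use only elementary routes. Their optimal value $z_{IP}$ therefore depends neither on $\mathfrak R$ nor on the choice between exact and resampled costs.

The *LP problem* asks whether $z_{LP}(\mathfrak R)<z$ for a given rational $z$, and the *integer problem* asks whether $z_{IP}<z$. The *pricing problem* asks, for given dual values $(\pi,\lambda)$, whether some $r\in\mathfrak R$ has negative reduced cost $\bar c_r=c_r-\sum_i\alpha_{ir}\pi_i-\lambda$.

## 3 What repeated visits add to the pricing problem

Consider an instance with $Q=100$. Customers 1 and 2 have deterministic demands 6 and 7. Customer $h$ has demand 10 with probability $0.9$ and demand 90 otherwise. The q-route $(1,h,2,h,1,h,2)$ is feasible, and in the rare scenario its loads are

$$6,\ 96,\ 103,\ 193,\ 199,\ 289,\ 296.$$

Subtracting $Q$ for each visit to $h$ gives $6,-4,3,-7,-1,-11,-4$. This sequence behaves like a counter that $h$ decreases and the other customers increase. A deterministic customer fails exactly when it makes the counter positive again. Since the cost of a failure depends on where it occurs, the objective can test the counter. An elementary route can use this mechanism once, but a q-route can use it exponentially often.

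Before exploiting this, we record the upper bounds against which our results should be compared. They follow from standard arguments.

**Proposition 1.** *Suppose demands are given by scenarios, or are independent with $Q$ in unary. Then $z_{IP}$ can be computed in time $3^n|I|^{O(1)}$, and $z_{LP}$ in time $(Q+1)^{O(n)}|I|^{O(1)}$. The LP over q-routes of length at most $n$ can be solved in time $2^{O(n)}|I|^{O(1)}$.*

*Proof.* The cost of appending a customer to a partial route depends only on its visit counts and its last customer. This cost is computable in polynomial time, by convolution in the independent case. Dynamic programming as in Held and Karp [1962] thus finds a cheapest route for every vector of visit counts. There are at most $(Q+1)^n$ such vectors, and at most $4^n$ with sum at most $n$. In either case we write down the LP and solve it. For $z_{IP}$ we need only the $2^n$ binary vectors, followed by a recursion over pairs of disjoint customer sets. □

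**Proposition 2.** *Suppose demands are given by scenarios.*

*(a) The integer problem is in NP.*

*(b) The LP and pricing problems are in PSPACE, for q-routes and for ng-routes.*

*(c) If all scenario probabilities are at least $1/|I|^c$ for a constant $c$, then the LP problem for q-routes is in NP.*

*Proof.* Part (a) holds because an elementary route can be evaluated in polynomial time.

For (b), a nondeterministic machine can generate a route one visit at a time. It stores only the visit counts, the last customer, the cost so far and, for ng-routes, the set of customers that may not be visited next. This takes polynomial space. A basic solution of (1) uses at most $n+1$ routes, so the machine can generate these and solve the restricted LP. Savitch's theorem [Savitch, 1970] completes the argument.

For (c), a feasible route has fewer than one failure in expectation. Hence at most $|I|^c$ of its visits are failures in some scenario. List these visits, and describe each remaining piece of the route by its endpoints and its arc multiplicities. Euler's criterion verifies that the pieces exist. The loads at their ends verify that they contain no failure, and determine the cost. A certificate consists of at most $n+1$ such descriptions. □

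## 4 Complexity of solving the LP relaxation

All three reductions pass through the following intermediate problem.

**Definition 1.** *A* template *consists of a capacity $Q$, a set $U$ of customers with demands in $\{1,\dots,Q-1\}$, depot distances $D_i$, prizes $\rho_i\ge0$, a fee $\gamma\ge0$, and a set of* allowed *edges on $U\cup\{0\}$. Each of the following must be at most $1/100$:*

- *$|D_i-1|$ and $\mathbb P\{\xi_i>\lceil\mu_i\rceil\}$, for every $i\in U$;*
- *the fee $\gamma$;*
- *the total prize $\sum_i\rho_im_i$, for every $m\in\mathbb Z_{\ge0}^U$ with $\sum_i\mu_im_i\le Q$.*

*The* score *of a q-route $r$ is $\gamma-\sum_i\rho_i\alpha_{ir}+C_F(r)$, computed with $d_{0i}=D_i$. The route is* winning *if it is feasible, uses only allowed edges (including those at the depot), and has negative score.*

**Lemma 1.** *From a template one can construct in polynomial time a CVRPSD instance, dual values $(\pi,\lambda)$, and an integer solution of some cost $z^*$, by adding $|U|+2$ deterministic customers. The costs are metric. For exact costs, and likewise for resampled costs:*

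*(a) the feasible q-routes with negative reduced cost are exactly the winning routes;*

*(b) $z_{LP}(\mathfrak R)<z^*$ if and only if $\mathfrak R$ contains a winning route;*

*(c) $z_{IP}=z^*$ if no elementary route is winning.*

*Proof.* Give each $i\in U$ a *companion* $i'$ with demand $Q-\lceil\mu_i\rceil$ and $D_{i'}=D_i$. Add two *dummies* $o_1,o_2$ with demand 1 and depot distance 1. New customers have prize 0. Let $t=|U|+2$.

Define symmetric weights $\omega$ as follows, where $[\cdot]$ denotes an indicator. For $i,j\in U$,

$$\omega_{ij}=\tfrac1{10}[ij\text{ not allowed}]-\tfrac{\rho_i+\rho_j}2,\qquad \omega_{0i}=\tfrac1{10}[0i\text{ not allowed}]+\tfrac{\gamma-\rho_i}2,$$

$$\omega_{ii'}=-\omega_{0i}-2D_i\,\mathbb P\{\xi_i>\lceil\mu_i\rceil\}.$$

The edge $o_1o_2$ and the depot edges of new customers have weight 0. Every remaining edge $ij$ has weight $\frac1{10}-\frac{\rho_i+\rho_j}2$. For all customers $i\neq j$, set

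$$d_{0i}=D_i,\qquad \pi_i=2D_i-1-2\omega_{0i},\qquad d_{ij}=\tfrac{\pi_i+\pi_j}2+\omega_{ij},\qquad\lambda=1.$$

The bounds in Definition 1 put all costs in $[0.7,1.2]$, so the costs are metric. Summing along a route gives $\bar c_r=\omega(r)+C_F(r)$, where $\omega(r)$ is the total weight of its edges.

We now classify the feasible routes.

- Suppose $r$ uses an edge $ii'$. Since $\mu_i+\mu_{i'}>Q-1$, it has no other visits. It fails exactly when $\xi_i>\lceil\mu_i\rceil$, so $\bar c_r=0$.
- If $r$ consists of a single companion, or only of dummies, then $\bar c_r=0$.
- If $r$ stays in $U$ and uses only allowed edges, then $\bar c_r$ is its score.
- Every other route pays a term $\frac1{10}$ and collects at most $\frac1{100}$ in prizes, so $\bar c_r>0$.

This proves (a).

Let $z^*=\sum_i\pi_i+t$. Every solution $x$ of (1) costs $z^*+\sum_r\bar c_rx_r$. The routes $(i,i')$ for $i\in U$, together with $(o_1)$ and $(o_2)$, form an integer solution of cost $z^*$. This gives (c) and the "only if" part of (b).

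Conversely, let $r\in\mathfrak R$ be winning, and put $\theta=1/Q$. Then

$$x_r=x_{(o_1,o_2)}=\theta,\quad x_{(o_1)}=x_{(o_2)}=1-\theta,\quad x_{(i,i')}=1-\theta\alpha_{ir},\quad x_{(i')}=\theta\alpha_{ir}$$

is feasible for (1) and costs $z^*+\theta\bar c_r<z^*$. □

To handle ng-sets of size at most $\kappa$, we *split* a customer into $\kappa+1$ twins. Each twin has the same demand (as a random variable), depot distance, prize and allowed neighbours as the original. Edges between twins of one customer are not allowed. The result is again a template.

**Lemma 2.** *Split some customers of a template. If the new template has a winning route, so does the old one. If the old one has a winning route that repeats only split customers, then the new one has a winning ng-route for every choice of ng-sets of size at most $\kappa$.*

*Proof.* Replacing twins by their originals preserves allowed edges, feasibility and score. For the second statement, follow the given route, and at each split customer choose a twin outside the ng-set of the preceding customer. Every repeated visit is then immediately preceded by a customer whose ng-set does not contain it. □

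### 4.1 Two Scenarios

**Definition 2.** *A* bounded one-counter automaton *has a finite set of locations, a bound $M\ge1$, and transitions $\tau=(l,\delta,x_1,x_2,l')$, with all integers in binary. Its configurations are pairs $(l,x)$ with $x\in\{0,\dots,M\}$. Transition $\tau$ leads from $(l,x)$ to $(l',x+\delta)$ if $x_1\le x\le x_2$ and $0\le x+\delta\le M$. The reachability problem asks whether a target $(l_*,x_*)$ can be reached from $(l_0,0)$.*

This problem is PSPACE-complete [Fearnley and Jurdziński, 2015]. By tightening the guards, we may assume that $[x_1,x_2]$ and $[x_1+\delta,x_2+\delta]$ are nonempty subintervals of $[0,M]$. By adding a new initial location, we may assume $l_*\ne l_0$.

A route can turn around on an undirected edge, and its position in the graph reveals nothing when it is at the single random customer. We therefore encode both the location and the direction of travel in the demands.

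**Codes.** Call the locations and transitions *states*, and number them $1,\dots,n_0$ with $l_0$ last. Divide each transition $\tau$ into two steps:

$$(l,x)\to(\tau,x)\ \text{ if }x\ge x_1,\qquad(\tau,x)\to(l',x+\delta)\ \text{ if }x\le x_2.$$

This preserves reachability of the target, and reachable counter values stay in $[0,M]$. Put

$$T=n_0(M+1),\quad E=100Mn_0,\quad H=100E,\quad B=5H,\quad A_\sigma=2H+40M\sigma.$$

The *code* of $(\sigma,x)$ is $A_\sigma+x$. Let $u_0$ and $u_*$ be the codes of the initial and target configurations. Note that $u_*<u_0$.

**Letters.** Each transition $\tau$ gives two *rules* $j$, each with a window $[L_j,R_j)$ and a shift $\Delta_j$:

| rule | window | shift |
|---|---|---|
| $\tau^-$ | $[A_l+x_1,\ A_l+10M)$ | $A_\tau-A_l$ |
| $\tau^+$ | $[A_\tau-10M,\ A_\tau+x_2+1)$ | $A_{l'}-A_\tau+\delta$ |

A code lies in a window exactly when the corresponding step is enabled, and adding the shift performs that step. Rule $j$ has three *letters* $a_j,g_j,b_j$, with sizes

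$$|a_j|=L_j,\qquad|g_j|=R_j-L_j,\qquad|b_j|=B-\Delta_j-R_j.$$

We add letters $a_*,g_*,e$ with sizes $u_*$, $1$ and $B-u_0$. The letters $g_j$, including $g_*$, are called *gates*.

A *word* is a finite sequence of letters that starts with $e$, and in which every neighbour of a gate $g_j$ is $a_j$ or $b_j$. (There is no letter $b_*$.) Lay out the letters of a word as consecutive half-open intervals starting at 0, with lengths equal to their sizes. *Mark* $i$ is the point $iB$. The word is *accepting* if, for some $m\ge1$, marks $1,\dots,m$ lie in gates and mark $m$ lies in $g_*$.

The following lemma is proved at the end of this subsection.

**Lemma 3.** *If an accepting word exists, then the target is reachable. If the target is reachable, then for some $m\le T$ there is a word*

$$e\ (a_{j_1}g_{j_1}b_{j_1})\cdots(a_{j_{m-1}}g_{j_{m-1}}b_{j_{m-1}})\ (a_*g_*a_*)\tag{2}$$

*whose $i$th gate contains mark $i$ for $i=1,\dots,m$. Its total size is $mB+u_*+1$.*

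**Theorem 1.** *For scenario demands and binary data, the LP and pricing problems for q-routes are PSPACE-complete. Hardness holds for metric instances in which one customer has two possible demands and all others are deterministic. On such instances it is PSPACE-hard to decide whether $z_{LP}<z_{IP}$, even when an optimal integer solution is supplied.*

*Proof.* Membership is Proposition 2(b). For hardness we build a template. Let $Q=6TB$, $\eta=1/200$ and $p=1/(200Q)$.

Every letter is a customer whose demand is its size. One more customer $h$ has demand $Q-B$ with probability $p$, and demand $B$ otherwise. The allowed edges are $0e$, the edges $g_ja_j$ and $g_jb_j$, and the edges joining $h$ to every letter that is not a gate. Set

$$D_{g_*}=1-\eta-\eta/Q,\qquad D_{g_j}=1-\eta\quad(j\ne*),$$

and let all other depot distances be 1. Finally let $\gamma=\rho_h=2p(1-\eta)$, with all other prizes 0. The total prize is at most $2pQ=1/100$, so this is a template.

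Consider a feasible route on allowed edges. It starts with $e$, and deleting the visits to $h$ leaves a word. In the common scenario its load is at most its expected load, so it does not fail.

For the rare scenario, take a nonempty prefix with $k$ visits to $h$ and letters of total size $P$, and put $y=P-kB$. The load is $kQ+y$. Since $P\ge1$ and $P+kB\le Q$, we have $-Q<y\le Q$. The prefix therefore contains $k-[y\le0]$ failures. In particular, the first visit does not fail and leaves $y>0$. A later visit to a letter fails exactly when it takes $y$ from a nonpositive to a positive value. Call such a visit a *rise*.

Now let $k$ and $y$ refer to the whole route. Let $N$ count the rises at gates, and let $N_*<Q$ count those at $g_*$. Then $C_F=2p\,(k-[y\le0]-\eta N-\eta N_*/Q)$, and so

$$\frac{\text{score}}{2p}=[y>0]+\eta\,(k-1-N)-\eta\,\frac{N_*}Q.\tag{3}$$

**Claim 1:** The route is winning if and only if $y\le0$, $N=k-1$ and $N_*\ge1$.

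*Proof:* Only a visit to $h$ can take the counter from a positive to a nonpositive value. Such visits alternate with rises, and one of them precedes the first rise. Hence $N\le k-[y\le0]$. If $y>0$, then (3) is at least $1-2\eta>0$. If $y\le0$, then $k-1-N$ is a nonnegative integer, and the claim follows from $N_*<Q$. ■

**Claim 2:** A winning route exists if and only if the target is reachable.

*Proof:* In a winning route, $y\le0$ and $N=k-1$. So all $k$ visits to $h$ alternate with rises, and every rise is at a gate. The $i$th rise comes after exactly $i$ visits to $h$, which means that its gate contains mark $i$. As $N_*\ge1$, the word is accepting, and Lemma 3 applies.

Conversely, take the word (2), insert $h$ before each of its $m$ bracketed triples, and append $h,e$. This route uses allowed edges and has $k=m+1$. Its letters have total size $(m+1)B+u_*+1-u_0\le(m+1)B$, so it ends with $y\le0$. Since $\mu_h\le2B$, its expected load is at most $3(m+1)B\le Q$. Its $i$th gate contains mark $i$ and follows exactly $i$ visits to $h$, so it is a rise. Thus $N=m$ and $N_*=1$, and the route is winning. ■

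A winning route visits $h$ at least twice, so it is not elementary. Lemma 1 now gives $z_{IP}=z^*$ and all the hardness statements. □

Splitting every customer preserves the number of scenarios. Lemma 2 and Proposition 2 therefore give the following.

**Corollary 1.** *For two scenarios, binary data and any fixed $\kappa$, the LP and pricing problems for ng-routes are PSPACE-complete, however the ng-sets of size at most $\kappa$ are chosen. Unless $\mathrm P^{\mathrm{NP}}=\mathrm{PSPACE}$, neither the q-route nor the ng-route bound can be computed in polynomial time with an oracle for the optimal value of the scenario CVRPSD.*

It remains to prove the lemma on words.

*Proof of Lemma 3.* Suppose the target is reachable. Take a shortest run, with codes $u_1=u_0,u_2,\dots,u_m=u_*$ and rules $j_1,\dots,j_{m-1}$. Then $m\le T$. In (2), the triple of rule $j$ has total size $B-\Delta_j$. By induction, the $i$th triple starts at $iB-u_i$. Since $u_i$ lies in the window of its rule, mark $i$ lies in its gate for $i<m$. Likewise, mark $m$ is the left endpoint of $g_*$. The total size follows.

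Now take an accepting word, and let $m$ be the first mark in $g_*$. We prove by induction on $i\le m$ that:

> The gate $g_j$ containing mark $i$ is preceded by $a_j$, and the distance $u_i$ from the start of this $a_j$ to the mark is the code of a reachable configuration.

For $i=m$ this distance is $u_*$, which proves the lemma.

Call the letters $a_j$ *short*; their sizes are within $E$ of $2H$. Call $e$ and the letters $b_j$ *long*; their sizes are within $E$ of $3H$. Gates have size at most $12M\le E$.

Consider the letters strictly between two consecutive marked gates, or before the first marked gate. Their total size lies in $[5H-2E,5H]$. This stretch begins and ends with a non-gate, and no two gates are adjacent. It must therefore consist of one short letter and one long letter, possibly with one gate between them.

Since $e$ is long and has no gate as a neighbour, the word begins with $e\,a_jg_j$, and mark 1 lies in this gate. Thus $u_1=B-|e|=u_0$.

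For the inductive step, let marks $i$ and $i+1$ lie in $g_j$ and $g_{j'}$, where $j\ne*$. We have $u_i\in[L_j,R_j)$, so $u_i+\Delta_j$ is the code of a reachable configuration. There are three possibilities for the stretch between the marked gates.

**The stretch contains a gate.** Both non-gates are adjacent to this gate, so it is $g_j$, and $j'=j$. The left endpoints of the two marked gates are then $B-\Delta_j+|g_j|$ apart. The marks are $B$ apart, so $|\Delta_j|<2|g_j|\le24M$. Every rule changes the state, so $|\Delta_j|\ge39M$. This is a contradiction.

**The stretch is $a_jb_{j'}$.** Measure positions from the start of the $a_j$ that precedes mark $i$. Mark $i+1$ is at $u_i+B$, and $g_{j'}$ starts at $R_j+L_j+B-\Delta_{j'}-R_{j'}$. The mark lies in this gate only if

$$L_j+R_j-u_i\in(L_{j'}+\Delta_{j'},\ R_{j'}+\Delta_{j'}].\tag{4}$$

From the table, the number on the left lies in $[A_l+9M,A_l+10M]$ for some location $l$, or in $[A_\tau-10M,A_\tau-8M]$ for some transition $\tau$. The interval on the right is contained in $[A_l-11M,A_l+2M]$ for some location $l$, or in $[A_\tau,A_\tau+10M]$ for some transition $\tau$. The offsets of distinct states differ by at least $40M$, so (4) is impossible.

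**The stretch is $b_ja_{j'}$.** Then $u_{i+1}=u_i+B-(B-\Delta_j)=u_i+\Delta_j$, as required. □

### 4.2 Independent Two-Point Demands

The previous construction has an exponentially unlikely scenario, which is unavoidable by Proposition 2(c) unless NP = PSPACE. It also relies on all visits to $h$ seeing the same demand. With several independent random customers we can remove both features. The route visits each of them once, and their total demand selects a random mark to inspect.

**Theorem 2.** *With binary data, the LP and pricing problems are PSPACE-hard for metric instances with independent demands in which every random customer has two possible demands, the larger with probability $1/1000$. This holds for exact and for resampled costs. It holds for q-routes, and for ng-routes with any choice of ng-sets of size at most a fixed $\kappa$.*

*Proof.* We use the letters of Section 4.1. Let $\varepsilon=1/1000$, let $k$ be the least integer with $2^k\ge T+1$, and put

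$$K=2^kB,\qquad Y=2(k+1)K/\varepsilon,\qquad Q=3Y+(2k+1)K.$$

Let $\beta_0,\dots,\beta_k$ be independent Bernoulli variables with mean $\varepsilon$. Besides the letters, the template has customers $s_0,\dots,s_k,f$ with demands

$$\xi_{s_0}=2Y+Y\beta_0,\qquad\xi_{s_i}=2K+2^{i-1}B\beta_i\quad(1\le i\le k),\qquad\xi_f=(1-\varepsilon)Y-K.$$

The allowed edges are those of the paths $0,s_0,s_1,\dots,s_k,e$ and $a_*,f,0$, the edges $g_ja_j$ and $g_jb_j$, and all edges between letters that are not gates.

Let $\eta=1/100$. Letters that are not gates have depot distance $1+\eta$, the gate $g_*$ has depot distance $1-\eta\varepsilon^k$, and all other customers have depot distance 1. Set $\gamma=\rho_{s_0}=6\varepsilon$ and $\rho_f=2\varepsilon$, with all other prizes 0.

We have $Q\le3.001Y$ and $\xi_f\ge0.998Y$. So the capacity permits at most one visit to $s_0$. It permits at most one visit to $f$ if $s_0$ is visited, and at most three otherwise. The total prize is at most $8\varepsilon$, and we have a template.

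**Claim 1:** A winning route is $(s_0,\dots,s_k,w,f)$ or its reverse, where $w$ is a word of size less than $2K$. Such a route is feasible whenever $w$ has size at most $K$.

*Proof:* The prizes exceed the fee only if the route visits both $s_0$ and $f$, and then it visits each once. These are the only neighbours of the depot, so they are the two ends of the route. The route must therefore pass through $s_1,\dots,s_k$. One visit to each of $s_0,\dots,s_k,f$ leaves an expected capacity of $2K-\varepsilon(K-B)$, which lies strictly between $K$ and $2K$. Hence no $s_i$ is repeated, and both statements follow. ■

The proof of Claim 1 used only $C_F\ge0$, and the routes it describes repeat no random customer. The rest of the argument thus applies to exact and resampled costs alike. The score of such a route is $C_F-2\varepsilon$.

If $\beta_0=0$, the total load is at most $2Y+2kK+K+2K+\xi_f=3Y$, and there is no failure. If $\beta_0=1$, the customers $s_0,\dots,s_k$ have total demand $Q-XB$, where

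$$X=2^k-\sum_{i=1}^k2^{i-1}\beta_i.$$

The variable $X$ is independent of $\beta_0$, and takes each value in $\{1,\dots,2^k\}$ with probability at least $\varepsilon^k$. Since $\xi_f>K$ and $2K+\xi_f<Q$, the total load lies in $(Q,2Q)$. There is exactly one failure.

On the reversed route, the load before $s_0$ is less than $Q$. The failure is at $s_0$, and the score is 0. On the forward route, the failure is at the letter of $w$ containing mark $X$, or at $f$ if there is no such letter. Its score is therefore

$$2\varepsilon\eta\,\Big(\mathbb P\{\text{mark }X\text{ lies in a non-gate letter of }w\}-\varepsilon^k\,\mathbb P\{\text{mark }X\text{ lies in }g_*\}\Big).$$

This is negative exactly when none of the marks $1,\dots,2^k$ lies in a non-gate letter and one of them lies in $g_*$. In that case $w$ is accepting, and the target is reachable by Lemma 3.

Conversely, if the target is reachable, the word (2) has size less than $(m+1)B\le K$. It contains just the marks $1,\dots,m$, all in gates and the last in $g_*$. It thus gives a winning route.

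Lemma 1 proves the theorem for q-routes. For ng-routes we first split the letters and apply Lemma 2. The letters are deterministic, so the demands remain independent. □

The integer problem is in NP on these instances too. Each of the increments $B,2B,\dots,2^{k-1}B,Y$ exceeds the sum of the smaller ones. The outcomes are therefore ordered lexicographically, and any probability $\mathbb P\{\psi_j\le uQ\}$ on an elementary route can be computed in one pass over the increments.

### 4.3 Polynomially Bounded Data

With unary data, routes have polynomial length. We now measure complexity in terms of the number of customers.

**Definition 3.** *The* multicoloured clique problem *is to decide, given a graph on $\{1,\dots,\nu\}$ and a partition of its vertices into classes $V_1,\dots,V_k$, whether it has a clique with one vertex from each class.*

This problem is W[1]-hard in $k$. Under ETH it has no algorithm with running time $f(k)\nu^{o(k)}$ for any computable $f$ [Chen et al., 2006, Cygan et al., 2015]. When every class has $k$ vertices, ETH excludes running time $2^{o(k\log k)}$ [Lokshtanov et al., 2018].

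**Theorem 3.** *Consider metric instances with unary data, in which the demands are either independent or given by equally likely scenarios. In both cases, the LP and pricing problems for q-routes with exact costs are W[1]-hard in $n$. Under ETH they cannot be solved in time $f(n)|I|^{o(n)}$ for any computable $f$. Under ETH they also cannot be solved in time $2^{o(n\log n)}$ on instances whose size is bounded by a fixed polynomial in $n$.*

*Proof.* We reduce multicoloured clique to a template on $U=\{1,\dots,k+2\}$, with all numbers polynomial in $\nu$. We may assume that $k\ge2$ and that any two classes are joined by an edge. The clique will be encoded in the vector $m$ of visit counts.

**Tests.** Label vertex $v$ by $s(v)=2\nu v^2+v$, which is at most $S=3\nu^3$. For $u\ne v$, the difference $s(u)-s(v)$ determines $(u,v)$: its residue modulo $2\nu$ gives $u-v$, and the remainder then gives $u+v$. Define

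$$\Gamma_{i,k+1}=s(V_i)\quad(i\le k),\qquad\Gamma_{ij}=\{s(u)-s(v):u\in V_i,\ v\in V_j\text{ adjacent}\}\quad(i<j\le k).$$

An integer vector $m$ satisfies all $\binom{k+1}2$ conditions $m_i-m_j\in\Gamma_{ij}$ exactly when $m_i=m_{k+1}+s(v_i)$, $i\le k$, for a multicoloured clique $v_1,\dots,v_k$.

A *test* $(i,j,\theta)$ *fires* if $m_i-m_j>\theta$. For each $a\in\Gamma_{ij}$, create the tests $(i,j,a)$ and $(j,i,-a)$. Neither fires if $m_i-m_j=a$, and exactly one fires otherwise. Number all the tests as $(i_c,j_c,\theta_c)$ for $c=1,\dots,C$, and let $N(m)$ count those that fire. Then

$$N(m)\ge N_0:=C/2-\tbinom{k+1}2,$$

with equality exactly when $m$ encodes a clique.

Put

$$w=(k+2)S,\quad R=10(C+1)Sw,\quad L=(k+2)R-w,\quad K=4(C+1)R,\quad Q=KL+R.$$

Call $m$ *balanced* if $\sum_im_i=L$ and all $m_i\le R$. This implies that all $m_i\ge R-w$. Every clique is encoded by a balanced vector: take $m_{k+1}=R-S$ and use $m_{k+2}$ to complete the sum. Every balanced vector is the visit vector of a q-route, because no entry exceeds $L/2$.

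**Demands.** Each customer has a list of *entries*. It receives $C+1$ entries of value 1. In addition, test $c$ gives customer $i_c$ an entry of value $\varphi_c$ and customer $j_c$ an entry of value $-\chi_c$, where

$$\varphi_c=2(c+1)R,\qquad\chi_c=(c+1)(2R+2\theta_c+1).$$

We call these two entries a *matched pair*. All entries have absolute value less than $K$. At most one entry of a customer is *active*. Its demand is $K$ plus the value of that entry, or $K$ if none is active.

Let $Z$ be the total number of entries, and let $p=1/(1000Z^3KL)$. We use either of two distributions.

- *Independent demands.* Customers act independently, and each selects any given entry of its list with probability $p$.
- *Scenarios.* There are $p^{-2}$ equally likely scenarios, listed with repetition. Each entry is the only active one in $1/p$ scenarios. Each matched pair is the active set in one scenario. In all other scenarios no entry is active.

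Both distributions have the following properties.

- A given entry is active with probability at most $2p$. It is the only active entry with probability in $[p(1-Zp),p]$.
- A given pair is the active set with probability at most $p^2$. For a matched pair this probability is at least $p^2(1-Zp)$.
- Three or more entries are active with probability at most $Z^3p^3$.

In particular $|\mu_i-K|\le2ZpK\le1/L$, so a q-route is feasible exactly when its length is at most $L$. Its load is then less than $2Q$, so it fails at most once. A route of length $L$ fails exactly when its *excess* $\sum_im_i(\xi_i-K)$ is greater than $R$. Write $F(m)$ for the probability of this event.

**Claim 1:** There is a number $\Phi\in[0,\,Cp+Z^2p^2]$, computable in polynomial time, such that $|F(m)-\Phi-p^2N(m)|\le p^2/8$ for every balanced $m$.

*Proof:* If the active set is the matched pair of test $c=(i,j,\theta)$, the excess is

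$$\varphi_cm_i-\chi_cm_j=(c+1)\Big(R\,\big(2(m_i-m_j-\theta)-1\big)+(2\theta+1)(R-m_j)\Big).$$

Here $|(2\theta+1)(R-m_j)|\le3Sw<R/2$. So the excess is greater than $R$ if the test fires, and negative otherwise.

For every other active set of size at most two, failure does not depend on the balanced vector $m$:

- The empty set causes no failure. A single entry causes one exactly when it is some $\varphi_c$.
- Two positive entries give excess at least $2(R-w)>R$.
- Two negative entries, or a negative entry and an entry of value 1, give negative excess.
- Entries $\varphi_c$ and $-\chi_{c'}$ with $c\ne c'$ give an excess within $(C+1)R(4w+3S)<R^2$ of $2(c-c')R^2$. They cause a failure exactly when $c>c'$.

Let $\Phi$ be the total probability of the failing sets in this list. The error in the claimed formula is at most $CZp^3+Z^3p^3\le p^2/8$. ■

Let $\zeta$ be the multiple of $p^2/4$ with

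$$\Phi+p^2(N_0+\tfrac14)<\zeta\le\Phi+p^2(N_0+\tfrac12).$$

Then $0<\zeta\le Cp+(Z^2+Z)p^2\le(C+\frac12)p$. Complete the template by allowing all edges and setting

$$D_i=1,\qquad\rho_i=2\zeta,\qquad\gamma=2\zeta(L-1).$$

Definition 1 holds, because $2\zeta L\le1/100$ and $\mathbb P\{\xi_i>\lceil\mu_i\rceil\}\le\mathbb P\{\xi_i\ne K\}\le2Zp$.

**Claim 2:** A winning route exists if and only if there is a multicoloured clique.

*Proof:* A route of length less than $L$ has nonnegative score. A route of length $L$ has score $2(F(m)-\zeta)$. If $m$ is not balanced, some $m_i$ exceeds $R$. Each of the $C+1$ unit entries of $i$ then causes a failure on its own, so

$$F(m)\ge(C+1)p(1-Zp)\ge(C+\tfrac12)p\ge\zeta.$$

If $m$ is balanced, Claim 1 shows that $F(m)<\zeta$ exactly when $N(m)=N_0$. ■

Lemma 1 gives an instance with $n=2k+6$ customers. Its demands, capacity and probability denominators are polynomial in $\nu$. Its costs, dual values and $z^*$ are multiples of $p^2/20$, so they scale to integers of polynomial size. The three lower bounds for multicoloured clique now give the theorem. □

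No elementary route is winning here, so again $z_{IP}=z^*$. When a clique exists, the solution built in Lemma 1 has cost at most $z^*-p^2/(4Q)$ before scaling. The lower bounds thus apply even to computing the LP value with inverse-polynomial accuracy. In the scenario case, Lemma 2 extends them to ng-sets of any fixed size. For q-routes, Proposition 1 shows that both ETH bounds are tight up to a constant factor in the exponent.

## 5 Conclusion

For the CVRPSD with classical recourse, admitting repeated visits can make the LP relaxation harder than the integer program. With scenario demands and binary data, the two problems are separated as PSPACE is from NP. With exact costs and polynomially bounded data, their running times are $2^{\Theta(n\log n)}$ under ETH and $2^{O(n)}$, respectively.

The separation comes from routes much longer than any elementary route. Discarding routes with more than $n$ visits is valid and cannot weaken the bound. In the settings of Proposition 1 it also restores a $2^{O(n)}|I|^{O(1)}$ running time. For scenario demands, ng-sets of fixed size do not achieve this unless ETH fails.

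Two questions remain. We do not know whether Theorem 3 holds for resampled costs. We also do not know whether exact pricing with independent normal demands and unary data is fixed-parameter tractable in the number of customers, since our constructions rely on distributions with well-separated atoms.
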